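\documentclass[10pt]{article}
\usepackage{geometry, hyperref}
\usepackage{amsmath, amsthm, amssymb, mathtools, enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\Abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\Ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\Floor}[1]{\left\lfloor #1 \right\rfloor}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\Eye}{I}
\DeclareMathOperator{\poly}{poly}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\title{Neural Networks of nearly linear size with smooth periodic activation: matrix multiplication, matrix inversion and parametric PDEs in exact arithmetic}
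\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
\textbf{Abstract:}

\noindent
We count the weights of Neural Networks whose activation function is the sine, or any other non-constant periodic $C^2$ function. Arithmetic is exact, and the size and precision of the weights are not restricted. We prove that a composition of $D$ quadratic maps with bounded coefficients, with $d$ inputs, $m$ outputs and all dimensions at most $N$, can be approximated within $\eps$, uniformly on the unit cube, with $(d+m)\poly(D,\log N,\log\log(1/\eps))$ weights. In particular, $O(n^2(\log^2 n+\log\log(1/\eps)))$ weights suffice to multiply $n\times n$ matrices with bounded entries. The exponent $2$, which is optimal, is also attained for the inversion of matrices with bounded norm and condition number. Finally, for symmetric uniformly elliptic problems that depend affinely on their parameters, we approximate linear functionals of the Galerkin solution with a number of weights that is logarithmic in the Galerkin dimension.

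\vspace{.5cm}
\noindent
\textbf{Abbreviated title:} Periodic Neural Networks of nearly linear size.

\section{Introduction}

A common way to bound the number of weights that a Neural Network needs for a numerical task is to imitate an algorithm, one arithmetic operation at a time. Kutyniok, Petersen, Raslan and Schneider \cite{KPRS} did this for the product and the inverse of $n\times n$ matrices, and applied the result to parametric PDEs. Their bounds are cubic in $n$. Romera and B\'arcena-Petisco \cite{RB} lowered the exponent to $\log_2 7$ with the Strassen algorithm and admitted general activation functions. They closed their paper by asking for the smallest networks for these two tasks.

Bounds obtained by imitation are never smaller than the number of operations of the algorithm. In this paper, we show that the number of operations hardly matters when the activation function is smooth and periodic. What matters is the number of inputs and outputs and the number of sequential stages. The work done inside a stage enters the bound only through its logarithm. For these activation functions, this answers the question of \cite{RB} up to logarithmic factors.

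\subsection{Our Contribution}

\begin{itemize}
\item \textbf{Activation functions.} Our results hold for every non-constant periodic $C^2$ function, and for its sum with an affine function (Proposition \ref{prop:periodic}). This includes $\sin t$ and $t+\sin^2t$, which are used in practice \cite{SIREN,Snake}.

\item \textbf{A general bound.} Theorem \ref{th:main} treats any composition of $D$ quadratic maps of dimension at most $N$, with $d$ inputs and $m$ outputs. For bounded coefficients and inputs, it gives uniform error $\eps$ with
\[
O\Big((d+m)\,D\,\big(\log^2(d+m)+D\log N+\log\log(4/\eps)\big)\Big)
\]
weights. No structure is required of the maps, so each of them may have of the order of $N^3$ independent coefficients.

\item \textbf{Consequences.}
\begin{itemize}
\item Corollary \ref{cor:lip} replaces any network with Lipschitz activation, $L$ layers and $W$ bounded weights by a periodic one with $(d+m)\poly(L,\log(W/\eps))$ weights, on bounded inputs.
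\item Corollary \ref{cor:mult} multiplies matrices with bounded entries using $O(\log^2n+\log\log(4/\eps))$ layers and $n^2$ times as many weights.
\item Corollary \ref{cor:inv} inverts all matrices with $\Norm{A}_2\le1$ and $\Norm{A^{-1}}_2\le\kappa$ using $n^2\poly(\log n,\log\kappa,\log\log(4/\eps))$ weights.
\item Theorem \ref{th:pde} approximates $m$ linear functionals of the solution of a symmetric uniformly elliptic problem with $p$ affine parameters. For a fixed ellipticity ratio, the number of weights is nearly linear in $p+m$ and in $\log(1/\eps)$. No decay of the parameters is assumed.
\end{itemize}

\item \textbf{Method.} It is known that a vector of \emph{integers} can be stored in one number and processed with few operations. Our inputs are real and our networks are continuous, so any rounding of the inputs fails somewhere in the cube, and one failed entry can spoil the stored vector. We compute $d+m$ different roundings at nearly linear total cost, in such a way that at most $d$ of them fail at any input. We then treat the failures as erasures in a Reed--Solomon code.

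\item \textbf{Scope.} As in \cite{KPRS,RB}, we count non-zero weights in exact real arithmetic. Our weights and neuron values are very long numbers. The results therefore give no fast floating-point algorithm and no bound on the algebraic exponent of matrix multiplication. They do not apply to the activation function $\ReLU$ (Remark \ref{rm:relu}).
\end{itemize}

\subsection{State of the art}

We review four lines of work and indicate which ideas we borrow.

\subsubsection{Neural Networks and Matrix Multiplication}

The networks of \cite{KPRS,LSZ} follow the schoolbook product, and those of \cite{RB} follow \cite{Strassen}. Sparse linear systems are considered in \cite{DMU}. Any faster bilinear algorithm can replace that of Strassen. The recent bound $\omega\le9/4$ on the exponent of matrix multiplication \cite{OpenAI,Pass} leads in this way to $n^{9/4+o(1)}$ weights for smooth activation functions; see also the preprint \cite{Sun} on the conjecture $\omega=2$. We use no bilinear algorithm for matrices, and our bounds do not depend on $\omega$.

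\subsubsection{Arithmetic with Long Numbers}

Storing a vector in the digits of an integer is Kronecker's substitution. If integer division has unit cost, it multiplies integer matrices in $O(n^2)$ operations \cite[Observation 16]{LZ}. More generally, unit-cost machines with long words can simulate parallel computations \cite{PS,BMS}. Lemmas \ref{lm:inner} and \ref{lm:quad} belong to this tradition. In particular, passing from a large base to a smaller one is an idea of Bshouty described in \cite{LZ}. All these works have discrete inputs and discontinuous operations.

Our passage to real inputs and continuous networks combines three classical ingredients. The first is the use of several discretizations, of which each coordinate spoils at most one, as in Kolmogorov's superposition theorem \cite{Kolmogorov}. The second is fast polynomial arithmetic \cite{BM,GG}. The third is the Reed--Solomon code \cite{RS}, which is used against failing processors in \cite{YMA}. Correcting errors near the integers with a sine is also a known device \cite{GCB}.

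\subsubsection{Approximation Theory for Periodic Activation Functions}

Yarotsky and Zhevnerchuk \cite{YZ} used a periodic activation function to read digits of long weights. With the sine and $\ReLU$, they approximate Lipschitz functions with $M$ weights and error $\exp(-cM^{1/2})$, where $c$ depends on the dimension. A related construction appears in \cite{Jiao}. With the pair $(\sin,\arcsin)$, or with specially designed activation functions, $O(d^2)$ weights approximate any continuous function of $d$ variables to any accuracy \cite{Yarotsky,SYZ}. The paper \cite{MMY} obtains $O(d)$ parameters by evaluating the same subnetworks repeatedly. For matrices, $d$ is of order $n^2$, so these general constructions have of the order of $n^4$ connections.

\subsubsection{Neural Networks and Parametric PDEs}

The bounds in \cite{KPRS,LSZ,RB} are polynomial in the dimension of the Galerkin space, so they are most useful when a small reduced basis exists. The dimension-independent rates of \cite{SZ} rely on summability of the parameter sequence. Theorem \ref{th:pde} needs neither property, but it needs a periodic activation function and long weights.

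\subsection{Outline}

Section \ref{sec:prelim} introduces the networks and an auxiliary model of circuits. Section \ref{sec:main} states the general theorem. Section \ref{sec:matrices} applies it to matrices, and Section \ref{sec:pde} to parametric PDEs. Section \ref{sec:concl} lists open questions. The longer proofs are in Appendices \ref{app:A} and \ref{app:B}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\log$ for $\log_2$. The letter $C$ denotes constants that depend only on the activation function, and so do the constants in $O(\cdot)$ unless we say otherwise. We write $\Abs{\,\cdot\,}_p$ for the entrywise $p$ norm and $\Norm{\,\cdot\,}_2$ for the spectral norm, so that $\Norm{A}_2\le n\Abs{A}_\infty$ for $A\in\R^{n\times n}$. A map is \emph{quadratic} if its components are polynomials of degree at most two. For $u=(u_0,\dots,u_{\nu-1})\in\Z^\nu$ and a positive integer $X$, we put
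\[
[u]_X=\sum_{p=0}^{\nu-1}u_pX^p .
\]

\subsection{Neural Networks}

We use the networks of \cite{RB}, with matrices written as vectors.

\begin{deff}
Let $\varrho\colon\R\to\R$. A \emph{$\varrho$-Neural Network} ($\varrho$-NN) $\Phi$ is a finite sequence of layers $x\mapsto\alpha(Ax+b)$. Here $\alpha$ applies either $\varrho$ or the identity to each component, and it is the identity in the last layer. The \emph{realization} $R(\Phi)$ is the composition of the layers, and $L(\Phi)$ is their number. The \emph{number of weights} $M(\Phi)$ is the total number of non-zero entries of all the $A$ and $b$.
\end{deff}

When networks are composed, their numbers of layers and weights add up. Networks can also be run side by side. The shorter ones are then extended by identity layers, at the cost of one weight per output and per added layer.

We need the activation function to multiply and to round cheaply.

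\begin{hyp}\label{hyp}
There is a constant $c$ such that the following holds for all $K>0$ and $\eta\in(0,1/4]$.
\begin{enumerate}[label=(\roman*)]
\item Some $\varrho$-NN with at most $c$ weights and layers approximates $(t,t')\mapsto tt'$ within $\eta$ on $[-K,K]^2$.
\item Some $\varrho$-NN with at most $c\log\log(1/\eta)$ weights and layers has a realization $\rho$ such that, for all $t\in[-K,K]$ and $j\in\Z$,
\begin{align}
\Abs{t-j}\le 2/5&\implies\Abs{\rho(t)-j}\le\eta,\label{eq:round1}\\
t\in[j,j+1]&\implies\rho(t)\in[j-\eta,j+1+\eta].\label{eq:round2}
\end{align}
\end{enumerate}
\end{hyp}

\begin{proposition}\label{prop:periodic}
Let $\varrho$ be the sum of an affine function and a continuous periodic function. Suppose that, on some open interval, $\varrho$ is $C^2$ and not affine. Then $\varrho$ satisfies Hypothesis \ref{hyp}.
\end{proposition}

The proof is in Appendix \ref{app:A}. For the sine, one may think of $\rho$ as an iterate of $t\mapsto t-\frac{1}{2\pi}\sin(2\pi t)$.

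\subsection{Circuits with Rounding Gates}

We design our networks in a model where rounding is exact near the integers and unreliable elsewhere.

\begin{deff}
A \emph{circuit} of depth $T$ and width $w$ has levels $0,\dots,T$, each holding at most $w$ real values. Level $0$ is the input and level $T$ is the output. Each value of a level is obtained from values $t,t'$ of the previous level by one of three gates:
\begin{itemize}
\item an affine gate $at+bt'+c$, where $a,b,c$ are fixed and are called \emph{coefficients};
\item a product gate $tt'$;
\item a rounding gate $\rd(t)$. It returns $j$ if $\Abs{t-j}\le3/8$ for some $j\in\Z$. Otherwise, it returns an arbitrary number in $[\Floor{t},\Ceil{t}]$.
\end{itemize}
A \emph{run} is an evaluation of the circuit with some choice of these arbitrary numbers. A \emph{rounding level} is a level that contains a rounding gate.
\end{deff}

\begin{lemma}\label{lm:emulation}
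Assume Hypothesis \ref{hyp}. Consider a circuit of depth $T$ and width $w$, with $S\ge1$ rounding levels and coefficients bounded in absolute value by $V\ge4$. For every $\eps\in(0,1)$, there is a $\varrho$-NN $\Phi$ with
\[
L(\Phi)\le CS\big(T+\log\log(V/\eps)\big),\qquad M(\Phi)\le CwS\big(T+\log\log(V/\eps)\big)
\]
and the following property. If $\Abs{x}_\infty\le V$, then $R(\Phi)(x)$ is within $\eps$, in the norm $\Abs{\,\cdot\,}_\infty$, of the output of some run on the input $x$.
\end{lemma}

This is also proved in Appendix \ref{app:A}.

\subsection{Fast Polynomial Arithmetic}

The following algorithms are classical; see \cite{BM} and \cite[Chapters 8--10]{GG}. We recall them to record their width and depth. Polynomials are given by their coefficients.

\begin{lemma}\label{lm:poly}
Let $s\ge2$. For real polynomials of degree at most $3s$, each of the following tasks is done by a circuit without rounding gates, of width $O(s)$ and depth $O(\log^2s)$, whose coefficients are bounded by $s^{O(s)}$:
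\begin{enumerate}[label=(\alph*)]
\item multiplying two polynomials;
\item finding the quotient of a polynomial by a monic polynomial of prescribed degree;
\item given at most $2s$ pairs $(c_i,\gamma_i)\in\R^2$, finding $Q=\prod_i(z-\gamma_i)$ and the polynomial $P$ with $P/Q=\sum_ic_i/(z-\gamma_i)$;
\item evaluating a polynomial at $0,\dots,s$, or interpolating given values at $1,\dots,s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The fast Fourier transform, with complex numbers stored as pairs, multiplies polynomials of degree $e\ge2$ in width $O(e)$ and depth $O(\log e)$. This gives (a).

For (b), reverse both polynomials. The reversed divisor $Q^*$ has constant term $1$, and $O(\log s)$ Newton steps $g\mapsto g(2-Q^*g)$, started at $g=1$, give the required terms of the power series $1/Q^*$. One more product gives the reversed quotient.

For (c), add the fractions along a binary tree. Each of its $O(\log s)$ stages consists of products of total degree $O(s)$. Interpolation is the special case where $\gamma_r=r$ and $c_r$ is the value at $r$ divided by $\prod_{j\ne r}(r-j)$.

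For evaluation, take successive remainders by $\prod_{j\in I}(z-j)$, where $I$ runs through a binary subdivision of $\{0,\dots,s\}$. These divisors are fixed. Their coefficients, and the required terms of the power series in (b), are therefore constants of size $s^{O(s)}$, and each remainder costs two products and a subtraction.
\end{proof}

\section{Approximation of Compositions of Quadratic Maps}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:main}
Assume Hypothesis \ref{hyp}. Let $F=F_D\circ\dots\circ F_1\colon\R^d\to\R^m$, where each $F_i$ is a quadratic map between spaces of dimension at most $N$, with coefficients bounded in absolute value by $H$. Suppose that $N\ge2$, $H,K\ge1$ and $\eps\in(0,1)$, and put
\[
\Theta=D\left(\log^2(d+m)+D\log N+\log\log\frac{4HK}{\eps}\right).
\]
Then there is a $\varrho$-NN $\Phi$ such that
\begin{align}
&\Abs{R(\Phi)(x)-F(x)}_\infty\le\eps\quad\text{for all }x\in[-K,K]^d,\label{eq:main-error}\\
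&M(\Phi)\le C(d+m)\Theta,\qquad L(\Phi)\le C\Theta.\label{eq:main-size}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:B}. Its idea is as follows. Put $s=d+m$. The network first computes numbers $W_1,\dots,W_s$ and a monic polynomial $\Lambda$ of degree $d$. Unless $\Lambda(r)=0$, the digits of $W_r$ contain a rounded copy of the whole input. From $W_r$ alone, $O(D)$ gates then approximate the value at $z=r$ of the polynomial
\[
f_x(z)=F(x)_1+F(x)_2\,z+\dots+F(x)_m\,z^{m-1}.
\]
The result may be meaningless when $\Lambda(r)=0$, but its product with $\Lambda(r)$ is nearly correct for every $r$. Since $\Lambda f_x$ has degree less than $s$, we recover it by interpolation, and we divide by $\Lambda$.

The theorem also applies, indirectly, to networks with other activation functions.

\begin{corollary}\label{cor:lip}
Assume Hypothesis \ref{hyp}. Let $\sigma$ be $1$-Lipschitz with $\Abs{\sigma(0)}\le1$. Let $\Psi$ be a $\sigma$-NN with $d$ inputs, $m$ outputs, $L$ layers and at most $W$ weights, all bounded in absolute value by $H\ge1$, where $W\ge d+m$. Let $K\ge1$, $\eps\in(0,1)$ and $\tau=L\log(4WH)+\log(K/\eps)$. Then some $\varrho$-NN with at most $C(d+m)L^2\tau^3$ weights approximates $R(\Psi)$ within $\eps$ on $[-K,K]^d$.
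\end{corollary}

\begin{proof}
After deleting the hidden neurons without outgoing weights, each layer has at most $W$ neurons. On $[-K,K]^d$, all values before and after activation are bounded by $B-1$, where $B=K(4WH)^L+1$.

Replace $\sigma$ by its Bernstein polynomial of degree $\Delta$ on $[-B,B]$. This polynomial is within $\eta=B/\sqrt\Delta$ of $\sigma$, and its coefficients are bounded by $(B+1)2^\Delta$. Take the least power of two $\Delta$ with $(4WH)^L\eta\le\eps/2$, so that $\log\Delta=O(\tau)$. By induction, the arguments stay in $[-B,B]$ and the error after $i$ layers satisfies $e_i\le WHe_{i-1}+\eta\le(4WH)^i\eta$.

The powers $t,\dots,t^\Delta$ are obtained from $t$ by $\log\Delta$ quadratic maps. Thus the modified network is a composition of $D=O(L\tau)$ quadratic maps of dimension at most $W\Delta$. Theorem \ref{th:main}, with accuracy $\eps/2$, applies with $\Theta=O(L^2\tau^3)$.
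\end{proof}

For example, the min-plus product $\big(\min_k(A_{i,k}+B_{k,j})\big)_{i,j}$ has a $\ReLU$ network with $O(n^3)$ weights equal to $\pm1$ and $O(\log n)$ layers. It can therefore be approximated with $n^2\poly(\log(nK/\eps))$ weights and a periodic activation function.

\section{Matrix Multiplication and Inversion Approximation}\label{sec:matrices}

The matrix product is a single quadratic map. Theorem \ref{th:main} with $D=H=1$, $d=N=2n^2$ and $m=n^2$ gives the following result.

\begin{corollary}\label{cor:mult}
Assume Hypothesis \ref{hyp}, and let $n\ge2$, $K\ge1$ and $\eps\in(0,1)$. There is a $\varrho$-NN $\Phi$ such that
\[
\Abs{R(\Phi)(A,B)-AB}_\infty\le\eps
\]
for all $A,B\in\R^{n\times n}$ with $\Abs{A}_\infty,\Abs{B}_\infty\le K$, and
\[
M(\Phi)\le Cn^2\left(\log^2n+\log\log\frac{4K}{\eps}\right),\qquad
L(\Phi)\le C\left(\log^2n+\log\log\frac{4K}{\eps}\right).
\]
\end{corollary}

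For the inverse, we use the product form of the Neumann sum, as in \cite{RB}. Consider the quadratic map
\begin{equation}\label{eq:neumann}
(E,Z)\mapsto(E^2,\,Z+EZ).
\end{equation}
If $\Norm{E}_2<1$, the second component of its $J$-th iterate is
\begin{equation}\label{eq:neumann2}
\sum_{i<2^J}E^iZ=\big(\Eye_n-E^{2^J}\big)(\Eye_n-E)^{-1}Z .
\end{equation}
For $\kappa\ge1$ and $\eps\in(0,1)$, we write
\begin{equation}\label{eq:chi}
\chi=\log\kappa+\log\log(4/\eps).
\end{equation}

\begin{corollary}\label{cor:inv}
Assume Hypothesis \ref{hyp}, and let $n\ge2$, $\kappa\ge1$ and $\eps\in(0,1)$. There is a $\varrho$-NN $\Phi$ such that
\[
\Norm{R(\Phi)(A)-A^{-1}}_2\le\eps
\]
for all $A\in\R^{n\times n}$ with $\Norm{A}_2\le1$ and $\Norm{A^{-1}}_2\le\kappa$, and
\[
M(\Phi)\le Cn^2\chi(\chi+\log n)\log n,\qquad L(\Phi)\le C\chi(\chi+\log n)\log n.
\]
\end{corollary}

\begin{proof}
Map $A$ to $(E,Z)=(\Eye_n-A^TA,A^T)$, apply \eqref{eq:neumann} $J$ times, and keep the second component. We have $\Norm{E}_2\le1-\kappa^{-2}$ and $(\Eye_n-E)^{-1}Z=A^{-1}$. By \eqref{eq:neumann2}, the result differs from $A^{-1}$ by at most $\kappa\exp(-2^J/\kappa^2)$. This is at most $\eps/2$ for some $J=O(\chi)$. Now apply Theorem \ref{th:main} with $D=J+2$, $N=2n^2$, $H=K=1$ and accuracy $\eps/(2n)$.
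\end{proof}

After a rescaling, this covers the matrices with $\Norm{\Eye_n-\alpha A}_2\le\delta<1$ considered in \cite{RB}, since $\alpha A/2$ satisfies our assumptions with $\kappa=2/(1-\delta)$.

\begin{remark}
The exponent $2$ cannot be lowered, whatever the activation function, because every input entry needs an outgoing weight. For the product, changing one entry can change the output by $2K^2$, so $M(\Phi)\ge2n^2$. For the inverse, let $\kappa\ge2$ and $\eps<1/8$. Both $\frac34\Eye_n$ and the matrix obtained by adding $\frac14$ to any one of its entries are admissible. Their inverses differ by at least $\frac14$, so $M(\Phi)\ge n^2$.
\end{remark}

\begin{remark}\label{rm:relu}
For the sine, the networks built from bilinear algorithms have $O(n^{\log_27})$ or $n^{9/4+o(1)}$ weights for every $\eps$. For $K=1$ and large $n$, Corollary \ref{cor:mult} improves on both even when $2^{n^{1/5}}$ correct digits are requested. The bilinear networks remain smaller if $n$ is fixed and $\eps\to0$.

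For $\ReLU$, a doubly logarithmic dependence on $\eps$ is impossible. Along a line, a $\ReLU$ network with $M$ weights has at most $2^M$ affine pieces, whereas approximating $t^2$ takes of the order of $\eps^{-1/2}$ pieces.
\end{remark}

\section{Applications to Elliptic Parametric PDEs}\label{sec:pde}

Let $\mathcal H$ be a real Hilbert space and let $b_0,\dots,b_p$ be bounded symmetric bilinear forms on it, with $p\ge1$. For $y\in[-1,1]^p$, put $b_y=b_0+\sum_{j=1}^py_jb_j$. We assume uniform continuity and coercivity, normalized as
\begin{equation}\label{eq:elliptic}
\kappa^{-1}\Norm{v}_{\mathcal H}^2\le b_y(v,v)\le\Norm{v}_{\mathcal H}^2\qquad\text{for all }v\in\mathcal H,\ y\in[-1,1]^p .
\end{equation}
Let $f,g_1,\dots,g_m$ be linear functionals of norm at most $1$. We denote by $u_y$ the solution of
\[
b_y(u_y,v)=f(v)\qquad\text{for all }v\in\mathcal H,
\]
and by $u_y^U$ its Galerkin approximation in a subspace $U$. The model case is the equation $-\operatorname{div}\big((a_0+\sum_jy_ja_j)\nabla u\big)=f$ with homogeneous Dirichlet conditions, in any space dimension.

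\begin{theorem}\label{th:pde}
Assume Hypothesis \ref{hyp} and \eqref{eq:elliptic}. Let $\eps\in(0,1)$ and let $\chi$ be given by \eqref{eq:chi}.
\begin{enumerate}[label=(\alph*)]
\item For every subspace $U$ of dimension $n\ge1$, there is a $\varrho$-NN $\Phi$ with $\Abs{R(\Phi)(y)_i-g_i(u_y^U)}\le\eps$ for all $i\le m$ and $y\in[-1,1]^p$, and
\[
M(\Phi)\le C(p+m)\chi^2\big(\log^2(p+m)+\log n\big).
\]
\item The same holds for the exact solution $u_y$, with $\log n$ replaced by $\kappa\log(2\kappa/\eps)\log(p+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In an orthonormal basis of $U$, let $B_0,\dots,B_p$ be the matrices of $b_0,\dots,b_p$, and let $Z$ be the vector of $f$. Put $E_y=\Eye_n-B_0-\sum_jy_jB_j$. By \eqref{eq:elliptic}, $\Norm{E_y}_2\le1-1/\kappa$. Taking for $y$ the origin and the signed unit vectors shows that $\Eye_n-B_0$ and $B_1,\dots,B_p$ have entries in $[-1,1]$.

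Map $y$ to $(E_y,Z)$, apply \eqref{eq:neumann} $J$ times, and apply $g_1,\dots,g_m$ to the second component. By \eqref{eq:neumann2}, the error is at most $\kappa\exp(-2^J/\kappa)$, which is at most $\eps/2$ for some $J=O(\chi)$. Apply Theorem \ref{th:main} with $D=J+2$, $N=\max\{n^2+n,p,m\}$, $H=K=1$ and accuracy $\eps/2$.

(b) We may suppose that $f\neq0$. Use the Riesz representation to regard the $B_j$ and $E_y$ as operators on $\mathcal H$, and $f$ as a vector. Put $t=\Ceil{\kappa\ln(2\kappa^2/\eps)}$. Let $U$ be spanned by the images of $f$ under all products of fewer than $t$ factors taken from $\Eye-B_0,B_1,\dots,B_p$. Then $\dim U\le(p+1)^t$, and $U$ contains
\[
\sum_{i<t}E_y^if=u_y-E_y^tu_y
\]
for every $y$. Since $\Norm{u_y}_{\mathcal H}\le\kappa$, C\'ea's lemma gives
\[
\Norm{u_y-u_y^U}_{\mathcal H}\le\kappa\Norm{E_y^tu_y}_{\mathcal H}\le\kappa^2e^{-t/\kappa}\le\eps/2 .
\]
It remains to apply (a) with accuracy $\eps/2$.
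\end{proof}

\begin{remark}
For finite elements with $n=h^{-e}$ unknowns in space dimension $e$, the bound in (a) is linear in $e\log(1/h)$. If the $g_i$ are the $n$ coordinates in an orthonormal basis of $U$, we obtain the whole Galerkin solution with a number of weights nearly linear in $p+n$. In both cases, the matrices $B_j$ are stored in the digits of the weights, so the saving concerns the number of weights and not their total length.
\end{remark}

\section{Conclusions}\label{sec:concl}

With a smooth periodic activation function and exact arithmetic, a computation with few sequential stages needs little more than one weight per input and output, however wide its stages are: the width costs only a logarithmic factor. The exponent of matrix multiplication, and of inversion for bounded condition number, is therefore $2$ for these networks.

We do not know whether the factor $\log^2n$ in Corollary \ref{cor:mult} is needed. Nor do we know whether, for the sine, the term $\log\log(1/\eps)$ can be removed while keeping the exponent $2$. The question of \cite{RB} for networks that work with short numbers is not addressed by our method.

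\appendix

\section{Proofs of Proposition \ref{prop:periodic} and Lemma \ref{lm:emulation}}\label{app:A}

\begin{proof}[Proof of Proposition \ref{prop:periodic}]
The affine part of $\varrho$ can be subtracted with an identity neuron, and the argument can be rescaled. We may thus suppose that $\varrho$ is periodic with least period $1$. Choose $t_0$ such that $\varrho$ is $C^2$ near $t_0$, $\varrho''(t_0)\ne0$ and $\varrho'(t_0)\ne0$. As $\delta\to0$,
\[
\frac{\varrho(t_0+\delta t)+\varrho(t_0-\delta t)-2\varrho(t_0)}{\delta^2\varrho''(t_0)}\longrightarrow t^2
\]
uniformly on bounded sets. Together with $4tt'=(t+t')^2-(t-t')^2$, this proves (i).

For (ii), put
\[
h(t)=t-\frac{\varrho(t_0+t)-\varrho(t_0)}{\varrho'(t_0)} .
\]
Then $h(t)-t$ is bounded and $1$-periodic. By Taylor's formula, there is $\eta_0\in(0,1/2]$ such that $\Abs{h(t)}\le t^2/(2\eta_0)$ for $\Abs{t}\le\eta_0$. Hence the $J$-th iterate satisfies $\Abs{h^J(t)-j}\le2^{-2^J}$ whenever $j\in\Z$ and $\Abs{t-j}\le\eta_0$.

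The translates of $\varrho$ separate the points of $\R/\Z$, because its least period is $1$. By the Stone--Weierstrass theorem, there are functions $g$ and $\lambda_0$, each a polynomial in finitely many translates of $\varrho$, such that:
\begin{itemize}
\item $\Abs{g(t)-t}\le\eta_0$ for $\Abs{t}\le9/20$;
\item $0\le\lambda_0\le1$, with $\lambda_0(t)\ge5/6$ for $\Abs{t}\le2/5$ and $\lambda_0(t)\le1/6$ for $9/20\le\Abs{t}\le1/2$.
\end{itemize}
The polynomial $\phi(u)=3u^2-2u^3$ maps $[0,1]$ to itself. On that interval, it satisfies $3\phi(u)\le(3u)^2$ and $\phi(1-u)=1-\phi(u)$. Define
\[
a(t)=h^J\big(t-g(t)\big),\qquad\lambda(t)=\phi^J\big(\lambda_0(t)\big),\qquad\rho_J(t)=\lambda(t)a(t)+\big(1-\lambda(t)\big)t .
\]

If $\Abs{t-j}\le9/20$, then $\Abs{a(t)-j}\le2^{-2^J}$, and $\rho_J(t)$ lies between $t$ and $a(t)$. If moreover $\Abs{t-j}\le2/5$, then $1-\lambda(t)\le2^{-2^J}$, so $\Abs{\rho_J(t)-j}\le2\cdot2^{-2^J}$. If $t$ is at distance at least $9/20$ from $\Z$, then $\lambda(t)\le2^{-2^J}$ and $\Abs{a(t)-t}\le C(J+1)$, so $\Abs{\rho_J(t)-t}\le C(J+1)2^{-2^J}$. Consequently, for some $J=O(\log\log(1/\eta))$, the function $\rho_J$ satisfies \eqref{eq:round1} and \eqref{eq:round2} with $\eta/2$ in place of $\eta$.

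Finally, $\rho_J$ is computed in $O(J)$ stages, each with a bounded number of affine operations, products and evaluations of $\varrho$. Replace the products by the networks of (i). By uniform continuity on compact sets, these can be taken so accurate that $\rho_J$ changes by at most $\eta/2$ on $[-K,K]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:emulation}]
By induction, in any run with $\Abs{x}_\infty\le V$, the values of level $i$ are bounded by $V^{3^i}$. Put $V_*=V^{3^T}$ and $\eta=\eps(4V_*)^{-T}/40$. Then
\[
\log\log(1/\eta)=O\big(T+\log\log(V/\eps)\big).
\]
Replace the product and rounding gates by the networks of Hypothesis \ref{hyp} with this $\eta$ and $K=V_*+1$, and run the gates of each level side by side. A rounding level takes $O(\log\log(1/\eta))$ layers and $O(w\log\log(1/\eta))$ weights. Any other level takes $O(1)$ layers and $O(w)$ weights. This gives the stated bounds.

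Fix $x$. We build a run level by level, in such a way that its values at level $i$ differ from those of the network by at most $e_i=(4V_*)^i\eta$. Note that $e_i\le\eps/40$. At an affine or product gate, the new difference is at most $3V_*e_{i-1}+\eta\le e_i$.

At a rounding gate, let $t$ be the argument in the run and $\tilde t$ the argument in the network, so that $\Abs{t-\tilde t}\le1/40$. If $\Abs{t-j}\le3/8$ for an integer $j$, the run must return $j$. In this case $\Abs{\tilde t-j}\le2/5$, and \eqref{eq:round1} applies. Otherwise, $t$ and $\tilde t$ lie in the same interval $(j,j+1)$. We let the run return the point of $[j,j+1]$ closest to $\rho(\tilde t)$, and \eqref{eq:round2} applies. In both cases, the new difference is at most $\eta$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:B}

We begin with two lemmas on computing with an integer vector stored in one number.

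\begin{lemma}\label{lm:inner}
Let $u,c\in\Z^\nu$, and let $X$ be a positive integer with $4\Abs{u}_1\Abs{c}_1\le X$. Put $\zeta=[u]_X\sum_pc_pX^{-p}$. Then, in every run,
\[
\rd(\zeta)-X\rd(\zeta/X)=\sum_pc_pu_p .
\]
\end{lemma}

\begin{proof}
We have $\zeta=\sum_{e\in\Z}\zeta_eX^e$, where the $\zeta_e=\sum_{p'-p=e}c_pu_{p'}$ are integers with $\sum_e\Abs{\zeta_e}\le X/4$. The terms with negative powers of $X$ contribute at most $1/4$, both in $\zeta$ and in $\zeta/X$. Therefore $\rd(\zeta)=\sum_{e\ge0}\zeta_eX^e$ and $X\rd(\zeta/X)=\sum_{e\ge1}\zeta_eX^e$. Their difference is $\zeta_0$.
\end{proof}

When $c$ and $X$ are fixed, the sum $\sum_pc_pX^{-p}$ is a single coefficient, bounded by $\Abs{c}_1$. Thus a linear form in $u$ costs a bounded number of gates.

\begin{lemma}\label{lm:quad}
Let $G\colon\Z^\nu\to\Z^\nu$ be given by $G(u)_j=\sum_{p,p'}g_{j,p,p'}u_pu_{p'}$, with integers $\Abs{g_{j,p,p'}}\le\Gamma$. Let $b,\Gamma\ge1$, let $Y\ge4\nu^3\Gamma b^2$ be an integer, let $y\in\{1,\dots,Y\}$, and put
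\[
X=Y^{(\nu+1)(\nu^2+1)}.
\]
There is a circuit of width and depth $O(1)$, with two rounding levels and coefficients bounded by $X$, that maps $[u]_X$ to $[G(u)]_y$ in every run whenever $\Abs{u}_1\le b$.
\end{lemma}

\begin{proof}
Put $Z=Y^{\nu+1}$. The vectors $(Z^p)_{p<\nu}$ and $(Z^{\nu p})_{p<\nu}$ have $1$ norm at most $\nu Z^{\nu^2}$, and $4b\nu Z^{\nu^2}\le Z^{\nu^2+1}=X$. By Lemma \ref{lm:inner}, we obtain $[u]_Z$ and $[u]_{Z^\nu}$ from $[u]_X$. Their product is $[v]_Z$, where $v\in\Z^{\nu^2}$ has entries $v_{p+\nu p'}=u_pu_{p'}$.

Now define $c\in\Z^{\nu^2}$ by $c_{p+\nu p'}=\sum_jg_{j,p,p'}y^j$. The scalar product of $c$ and $v$ is $[G(u)]_y$. Moreover,
\[
4\Abs{v}_1\Abs{c}_1\le4b^2\nu^3\Gamma Y^\nu\le Z .
\]
A second use of Lemma \ref{lm:inner}, in base $Z$, completes the circuit.
\end{proof}

We now turn to real inputs. The next lemma provides two roundings of a number, together with a weight that vanishes on any of them that has failed.

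\begin{lemma}\label{lm:charts}
For $t\in\R$, define the \emph{splitting} of $t$ as the triple
\[
(a,b,\lambda)=\Big(\rd(t),\ \rd\big(t+\tfrac12\big),\ \rd\big(t+\tfrac14\big)-\rd\big(t-\tfrac14\big)\Big).
\]
In every run, $0\le\lambda\le1$ and
\[
\lambda<1\implies a\in\{\Floor{t},\Ceil{t}\},\qquad\qquad\lambda>0\implies b=\Ceil{t}.
\]
\end{lemma}

\begin{proof}
Let $j=\Floor{t}$. If $t\le j+\frac12$, then $\rd(t-\frac14)=j$ and $\rd(t+\frac14)\in[j,j+1]$. Otherwise, $\rd(t+\frac14)=j+1$ and $\rd(t-\frac14)\in[j,j+1]$. Hence $0\le\lambda\le1$.

If $\Abs{t-j-\frac12}\le\frac18$, then $\lambda=1$. So $\lambda<1$ implies that $t$ is within $\frac38$ of an integer, and $a$ is that integer. If $t$ is within $\frac18$ of an integer, then $\lambda=0$. So $\lambda>0$ implies that $j+\frac18<t<j+\frac78$, and then $b=j+1=\Ceil{t}$.
\end{proof}

The following lemma is the central step. It produces $s$ stored copies of a vector of length $d$ with far fewer than $sd$ gates, and it locates the copies that may be wrong.

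\begin{lemma}\label{lm:encode}
Let $1\le d<s$ and $X\ge2$ be integers. There is a circuit of width $O(s)$ and depth $O(\log^2s)$, with two rounding levels and coefficients bounded by $X^ds^{O(s)}$, that maps $t\in\R^d$ to numbers $\beta_1,\dots,\beta_d$ and $W_1,\dots,W_s$ with the following properties in every run. The $\beta_p$ lie in $[0,s+1]$. For each $r\in\{1,\dots,s\}\setminus\{\beta_1,\dots,\beta_d\}$,
\begin{equation}\label{eq:words}
W_r=\sum_{p=1}^dq_{p,r}X^p\qquad\text{with }q_{p,r}\in\{\Floor{t_p},\Ceil{t_p}\}.
\end{equation}
\end{lemma}

\begin{proof}
We first define the outputs, and then show how to compute them.

Let $\ell_0,\dots,\ell_s$ be the Lagrange basis for the nodes $0,\dots,s$, and put $\psi_r=\ell_r+\dots+\ell_s$. At a node $j$, the value $\psi_r(j)$ is $1$ if $r\le j$ and $0$ otherwise. Let $(a_p,b_p,\lambda_p)$ be the splitting of $t_p$. Let $(\alpha_p,\beta_p,\mu_p)$ be the splitting of $\sigma_p=s\lambda_p\in[0,s]$. Clearly $\beta_p\in[0,s+1]$. For $r=1,\dots,s$, define
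\begin{align*}
\theta_{p,r}&=(1-\mu_p)\psi_r(\alpha_p)+\mu_p\psi_r(\beta_p),\\
q_{p,r}&=a_p+(b_p-a_p)\theta_{p,r},\qquad W_r=\sum_{p=1}^dq_{p,r}X^p .
\end{align*}

Fix $p$ and $r\ne\beta_p$. By Lemma \ref{lm:charts}, each of $\alpha_p$ and $\beta_p$ that has a non-zero factor in $\theta_{p,r}$ equals $\Floor{\sigma_p}$ or $\Ceil{\sigma_p}$, and these are nodes. Therefore
\begin{equation}\label{eq:theta}
\theta_{p,r}=1\ \text{ if }r\le\Floor{\sigma_p},\qquad\qquad\theta_{p,r}=0\ \text{ if }r>\Ceil{\sigma_p}.
\end{equation}
The only other possibility is $r=\Ceil{\sigma_p}$. Since $r\ne\beta_p$, Lemma \ref{lm:charts} then forces $\mu_p=0$, so $\theta_{p,r}$ is the value of $\psi_r$ at a node. In all cases, $\theta_{p,r}\in\{0,1\}$.

If $\theta_{p,r}=1$, then \eqref{eq:theta} gives $\Ceil{\sigma_p}\ge r\ge1$. Hence $\lambda_p>0$ and $q_{p,r}=b_p=\Ceil{t_p}$. If $\theta_{p,r}=0$, then \eqref{eq:theta} gives $\Floor{\sigma_p}<r\le s$. Hence $\lambda_p<1$ and $q_{p,r}=a_p\in\{\Floor{t_p},\Ceil{t_p}\}$. This proves \eqref{eq:words}.

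The circuit does not compute the individual $q_{p,r}$. In bounded depth, it computes the splittings and the $2d$ pairs $(c_i,\gamma_i)$ given by
\[
\big(X^p(b_p-a_p)(1-\mu_p),\ \alpha_p\big)\quad\text{and}\quad\big(X^p(b_p-a_p)\mu_p,\ \beta_p\big),\qquad p=1,\dots,d .
\]
In terms of these pairs,
\begin{equation}\label{eq:Wr}
W_r=\sum_{p=1}^da_pX^p+\sum_{j=r}^s\xi_j,\qquad\text{where }\xi_j=\sum_{i=1}^{2d}c_i\,\ell_j(\gamma_i).
\end{equation}
Let $\Omega(z)=\prod_{j=0}^s(z-j)$, and let $P$ and $Q$ be as in Lemma \ref{lm:poly}(c). The quotient of $\Omega P$ by $Q$ is the polynomial part of $\sum_ic_i\Omega(z)/(z-\gamma_i)$, that is,
\[
\sum_{i=1}^{2d}c_i\,\frac{\Omega(z)-\Omega(\gamma_i)}{z-\gamma_i}.
\]
Its value at a node $j$ is $\Omega'(j)\xi_j$. Indeed, this follows from $\Omega(\gamma)=(\gamma-j)\Omega'(j)\ell_j(\gamma)$ when no $\gamma_i$ equals $j$, and by continuity in general. Since $\Omega'(j)$ is a fixed non-zero integer, Lemma \ref{lm:poly} yields all the $\xi_j$.

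Finally, $\sum_{j\ge r}\xi_j$ is the coefficient of $z^{s+r}$ in the product of $\sum_j\xi_jz^j$ and $1+z+\dots+z^s$. The first sum in \eqref{eq:Wr} is computed once, along a binary tree. This gives the stated width, depth and coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The proof has five steps:
\begin{itemize}
\item Step 1: Reduction to dyadic numbers.
\item Step 2: Reduction to integers.
\item Step 3: Definition of the circuit.
\item Step 4: Error of the circuit.
\item Step 5: Proof of \eqref{eq:main-error} and \eqref{eq:main-size}.
\end{itemize}
We may suppose that $N$, $H$ and $K$ are integers. By adding zero components, we regard each $F_i$ as a map from $\R^N$ to itself. Put $\nu=N+1$ and $s=d+m\le2N$.

\medskip
\textbf{Step 1:} Reduction to dyadic numbers. Let $k$ be the least positive integer such that
\begin{equation}\label{eq:delta}
\delta\coloneqq2^{D+1-k}(\nu^2HK)^{2^D}\le\frac{\eps}{2(s+1)^{4s}} .
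\end{equation}
Then
\begin{equation}\label{eq:k}
\log(\nu^2HK)\le k\le C\,2^DN^2\log(4HK/\eps).
\end{equation}
Let $\tilde F_i$ be obtained from $F_i$ by rounding its coefficients towards zero to multiples of $2^{-k}$, and let $\tilde F=\tilde F_D\circ\dots\circ\tilde F_1$. We claim that
\begin{equation}\label{eq:perturb}
\big|F(x)-\tilde F(x')\big|_\infty\le\delta\qquad\text{if }x,x'\in[-K,K]^d\text{ and }\Abs{x-x'}_\infty\le2^{-k}.
\end{equation}

Each component of $F_i$ has at most $\nu^2$ monomials. Thus, after $i$ maps, both computations are bounded by $v_i$, where $v_0=K$ and $v_i=\nu^2Hv_{i-1}^2$. In particular, $v_D\le(\nu^2HK)^{2^D}$. Their difference $e_i$ satisfies
\[
e_i\le\nu^2\big(2Hv_{i-1}e_{i-1}+2^{-k}v_{i-1}^2\big),\qquad\text{so}\qquad\frac{e_i}{v_i}\le2\,\frac{e_{i-1}}{v_{i-1}}+2^{-k}.
\]
Since $e_0/v_0\le2^{-k}$, we get $e_D\le2^{D+1-k}v_D\le\delta$, as claimed.

\medskip
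\textbf{Step 2:} Reduction to integers. For $u=(u_0,u')\in\Z\times\Z^N$ with $u_0\neq0$, put
\[
G_i(u)=2^ku_0^2\,\big(1,\tilde F_i(u'/u_0)\big).
\]
The components of $G_i$ are homogeneous quadratic polynomials with integer coefficients bounded by $\Gamma=2^kH$. Let $q\in\Z^d$ satisfy $\Abs{q}_\infty\le2^kK$. Define $u^0=(2^k,q,0,\dots,0)\in\Z^\nu$ and $u^i=G_i(u^{i-1})$. By induction,
\begin{equation}\label{eq:uD}
u^D=2^{k(2^{D+1}-1)}\big(1,\tilde F(2^{-k}q)\big).
\end{equation}
Moreover, $\Abs{u^0}_1\le\nu2^kK$ and $\Abs{u^i}_1\le\nu\Gamma\Abs{u^{i-1}}_1^2$. Hence
\[
\Abs{u^i}_1\le b\coloneqq(\nu^24^kHK)^{2^D}\qquad\text{for }0\le i\le D.
\]
We define a decreasing sequence of bases $Y_0>\dots>Y_D\ge s$ by
\[
Y_D=4\nu^3\Gamma b^2,\qquad Y_{i-1}=Y_i^{(\nu+1)(\nu^2+1)} .
\]
By \eqref{eq:k},
\begin{equation}\label{eq:Y0}
\log Y_0\le N^{CD}\log(4HK/\eps).
\end{equation}

Fix $r\in\{1,\dots,s\}$. We apply Lemma \ref{lm:quad} successively to $G_1,\dots,G_D$. For $G_i$ we take $Y=Y_i$, with $y=Y_i$ if $i<D$ and $y=r$ if $i=D$. This maps $[u^0]_{Y_0}$ to $[u^D]_r$. We add one affine gate at the beginning, to insert the term $2^k$, and one at the end. In view of \eqref{eq:uD}, we obtain a circuit $\mathcal C_r$ that computes
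\begin{equation}\label{eq:Cr}
\sum_{p=1}^dq_pY_0^p\ \longmapsto\ \sum_{j=1}^m\tilde F(2^{-k}q)_j\,r^{j-1}
\end{equation}
in every run, for all such $q$. It has width $O(1)$, depth $O(D)$ and $2D$ rounding levels, whose positions do not depend on $r$. Its coefficients are bounded by $Y_0$.

\medskip
\textbf{Step 3:} Definition of the circuit. On the input $x\in[-K,K]^d$, the circuit proceeds as follows.
\begin{enumerate}
\item It applies Lemma \ref{lm:encode} to $t=2^kx$ with $X=Y_0$, and obtains the $\beta_p$ and the $W_r$.
\item It applies $\mathcal C_r$ to $W_r$, for $r=1,\dots,s$ side by side, while copying the $\beta_p$. Call the results $y_1,\dots,y_s$.
\item It computes $\Lambda(z)=\prod_{p=1}^d(z-\beta_p)$, the values $\Lambda(r)$, and the polynomial $I$ of degree less than $s$ such that $I(r)=\Lambda(r)y_r$ for $r=1,\dots,s$.
\item It returns the $m=s-d$ coefficients of the quotient of $I$ by $\Lambda$.
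\end{enumerate}
The last two items use Lemma \ref{lm:poly}.

\medskip
\textbf{Step 4:} Error of the circuit. We show that the output of every run is within $\eps/2$ of $F(x)$. Put
\[
f_x(z)=\sum_{j=1}^mF(x)_jz^{j-1},\qquad E=I-\Lambda f_x .
\]
The polynomial $E$ has degree less than $s$. The errors of the outputs are the coefficients of the quotient of $E$ by $\Lambda$.

Let $r\in\{1,\dots,s\}$. If $r$ is one of the $\beta_p$, then $\Lambda(r)=0$, so $E(r)=0$ whatever the value of $y_r$. Otherwise, \eqref{eq:words} holds for an integer vector $q$ with $2^{-k}q\in[-K,K]^d$ and $\Abs{2^{-k}q-x}_\infty\le2^{-k}$. Then \eqref{eq:Cr} and \eqref{eq:perturb} give $\Abs{y_r-f_x(r)}\le s^m\delta$. Since $\Abs{\Lambda(r)}\le(s+1)^d$, in both cases
\[
\Abs{E(r)}\le(s+1)^s\delta .
\]

The coefficient vector of each Lagrange polynomial for the nodes $1,\dots,s$ has $1$ norm at most $(s+1)^{s-1}$. Hence the coefficient vector of $E$ has $1$ norm at most $(s+1)^{2s}\delta$. The quotient of $E$ by $\Lambda$ is the polynomial part of
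\[
E(z)\sum_{i\ge0}h_iz^{-d-i},
\]
where $h_i$ is the sum of all monomials of degree $i$ in $\beta_1,\dots,\beta_d$. Only the indices $i<s$ contribute, and for them $\Abs{h_i}\le(d(s+1))^i\le(s+1)^{2s}$. Each coefficient of the quotient is therefore bounded by $(s+1)^{4s}\delta$, which is at most $\eps/2$ by \eqref{eq:delta}.

\medskip
\textbf{Step 5:} Proof of \eqref{eq:main-error} and \eqref{eq:main-size}. The circuit has width $O(s)$, depth $T=O(\log^2s+D)$ and $S=2D+2$ rounding levels. Its inputs and coefficients are bounded by $V=Y_0^ds^{O(s)}$. By \eqref{eq:Y0},
\[
\log\log(2V/\eps)\le C\left(D\log N+\log\log\frac{4HK}{\eps}\right).
\]
Lemma \ref{lm:emulation}, with accuracy $\eps/2$, thus gives a $\varrho$-NN that satisfies \eqref{eq:main-size}. At every $x\in[-K,K]^d$, its realization is within $\eps/2$ of the output of some run. By Step 4, it satisfies \eqref{eq:main-error}.
\end{proof}

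\end{document}
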